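# Sharp Limits of Community Compression in Functional-Edged Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional-edged network (FEN) model of Xu and Zhang describes a directed network with function-valued edges by $s$ communities and $K$ basis functions. We ask how much of a network on $m$ nodes the model is guaranteed to explain when $s$ is too small for an exact fit. For $1\ll s\ll m$, the worst-case explained fraction is $\gamma_K s/m$, and we prove that $K\gamma_K\to2$. For networks whose core slices are orthogonal matrices, as in the simulations of Xu and Zhang, we determine the constant for every $K$. It equals $(2K-1)/K^2$, and random cores attain it. Equivalently, the best possible edge expansion of small subspaces under $K$ orthogonal matrices is $(1-1/K)^2$, the square of the optimal value for small sets in $2K$-regular graphs. Finally, we show that a single directed snapshot can be strictly less compressible than every undirected one.

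## I. INTRODUCTION

In transport and communication systems, the interaction between two nodes is often a curve, such as the passenger flow from one station to another over a day. Xu and Zhang [1] model such data by a Tucker decomposition in which senders and receivers share one community matrix with $s$ orthonormal columns.

The chosen $s$ is usually much smaller than an exact fit would require. Theorem 1 of [1] allows for this through an approximation term. If the true number of communities is $m$ and all temporal components are kept, the square of this term is $8(1-s/m)$ times the squared norm of the network, up to a factor depending on the observation mask. It is therefore uninformative once $s<7m/8$.

This leaves a basic question: *how much of a network can always be explained by few communities, and which networks are hardest to explain?* For one undirected snapshot, the spectral theorem gives the fraction $s/m$. For $K$ directed slices, concentrating on the symmetric or skew-symmetric part of one slice gives about $s/(2Km)$.

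We show that using all slices together improves this guarantee by a factor tending to four, and that no larger factor is possible. We then solve the problem exactly for the class used in the simulations of [1], where every core slice is an orthogonal matrix. The main difficulty is the lower bound, which must hold whatever relations the slices satisfy. We obtain it by coupling the network with a smaller network that has nearly the same moments.

Section II discusses related work. Section III formulates the problem and states the main theorems, and Section IV describes the construction behind them. Section V treats orthogonal cores and single snapshots. Section VI concludes, and the Appendix contains the proofs.

## II. LITERATURE REVIEW

### A. Worst-Case Tensor Approximation

The truncated higher-order SVD is quasi-optimal [2], and its approximation factor is tight [3]. These results compare an algorithm with the best Tucker approximation, but do not say how good that approximation is. The latter question has been studied in rank one as the best rank-one approximation ratio [4], for which orthogonal tensors are extremal when they exist [5]. We know of no corresponding sharp result for a shared factor of growing rank.

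### B. Expansion of Subspaces

For orthogonal slices, our objective is the real counterpart of Hastings' quantum edge expansion [6], which is compared with other notions in [7]. Take $K$ random unitaries and their inverses. Their spectral gap bounds the fraction of mass that stays in a small subspace by about $\sqrt{2K-1}/K$ [6]. In the other direction, an invariant subspace of one matrix retains $1/K$. For small vertex sets in $2K$-regular graphs, $1/K$ is the correct answer [8, Sec. 4.6].

For subspaces, neither value turns out to be correct. The spectral Alon–Boppana bounds of Pisier [9] and Hastings [6] do not produce a projection, but we borrow their idea of discarding nonnegative terms in a trace expansion.

### C. Free Probability

Akemann and Ostrand [10] computed norms of sums of free generators, and Lehner [11] treated matrix coefficients. A related rank-one optimization for random unitaries was solved by Collins, Fukuda and Nechita [12]. Compressions of random matrices to a fixed dimension are described in [13], [14], and the number $K/\sqrt{2K-1}$ occurs in [14] as a dilation constant.

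Our upper bound follows this line of work, using [15] to reach dimensions proportional to $m$. Our main contribution is the matching lower bound for arbitrary deterministic networks.

## III. COMPRESSION IN THE FEN MODEL

### A. Notation

Matrices are real. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, $|A|=(A^TA)^{1/2}$ and $[A,B]=AB-BA$. The symbol $\tau$ denotes the trace normalized by $\tau(I)=1$, and $\|A\|_\tau=\tau(AA^*)^{1/2}$. Partial traces are normalized in the same way. We put $\mathcal I=\{\pm1,\dots,\pm K\}$ and $X_{-k}=X_k^T$.

Let $g\mapsto u_g$ be the left regular representation of the free group on $a_1,\dots,a_K$, and write $u_{\pm k}=u_{a_k^{\pm1}}$. The $C^*$-algebra it generates has a faithful trace with $\tau(u_g)=0$ for $g\ne e$.

### B. Problem Formulation

A network with $K$ temporal components is a function

$$
\mathcal X(t)=\sum_{k=1}^K X_k\,g_k(t),\qquad X_k\in\mathbb R^{m\times m},
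$$

where the $g_k$ are orthonormal in $L^2$. Its energy is $\|\mathcal X\|_F^2=\sum_k\|X_k\|_F^2$.

An FEN model with $s$ communities has the form $\Phi C(t)\Phi^T$ with $\Phi^T\Phi=I_s$. Given $\Phi$, the best choice is $C(t)=\Phi^T\mathcal X(t)\Phi$. The least squared error is thus $\|\mathcal X\|_F^2-E_s(\mathcal X)$, where

$$
E_s(\mathcal X)=\max_{\operatorname{rank}P=s}\ \sum_{k=1}^K\|PX_kP\|_F^2
$$

and $P$ ranges over orthogonal projections.

One may read $m$ as either the number of nodes or the true number of communities. Indeed, let $X_k=\Phi_0B_k\Phi_0^T$, where $\Phi_0$ has at least $s$ columns and $\Phi_0^T\Phi_0=I$. Then $\|PX_kP\|_F^2=\operatorname{tr}(MB_kMB_k^T)$ with $M=\Phi_0^TP\Phi_0$. This expression is monotone in $M\succeq0$, and $M$ lies below a projection of rank $s$. Hence the network and its core have the same $E_s$.

**Assumption 1.** *The number $K$ is fixed, $s\to\infty$ and $s/m\to0$.*

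Some growth of $s$ is necessary, since $E_1=0$ when all slices are skew-symmetric. Under Assumption 1 we define the worst-case constant

$$
\gamma_K=\liminf\ \inf_{\mathcal X\neq0}\ \frac{E_s(\mathcal X)}{(s/m)\|\mathcal X\|_F^2}.
$$

### C. Main Results

For $\sigma\in[0,\infty)^K$, let

$$
\kappa(\sigma)=\max\Big\{\sum_k\sigma_k^2\,q_k(2-q_k):\ q_k\ge0,\ \sum_kq_k\le1\Big\}. \tag{1}
$$

By concavity and symmetry, $\kappa(1,\dots,1)=2-1/K$.

**Theorem 1.** *For a network $\mathcal X$, put $\nu_k=\tau(|X_k|)$, $\omega_k=\|X_k\|_\tau$ and $\sigma_k=\nu_k^2/\omega_k$, with $\sigma_k=0$ if $X_k=0$. Under Assumption 1, uniformly over all networks,*

$$
E_s(\mathcal X)\ \ge\ s\,\kappa(\sigma)-o(1)\,\frac sm\|\mathcal X\|_F^2 .
$$

*Proof.* See Appendix C. ∎

If $X_k$ is a nonnegative multiple of an orthogonal matrix, then $\sigma_k$ is that multiple. The next theorem shows that $\kappa(\sigma)$ cannot be improved for any $\sigma$.

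**Theorem 2.** *Fix $\sigma\in[0,\infty)^K$ and $\varepsilon>0$. Let $X_k=\sigma_kB_k$, where the $B_k$ are independent and Haar distributed on $O(m)$. There is $\theta>0$ such that, with probability tending to one as $m\to\infty$,*

$$
E_s(\mathcal X)\le(\kappa(\sigma)+\varepsilon)\,s\qquad\text{for all }1\le s\le\theta m .
$$

*Proof.* See Appendix D. ∎

Theorem 1 weakens when the singular values of a slice are uneven. For large $K$, a different construction shows that unevenness costs nothing to leading order.

**Theorem 3.** *For every $K$ and every even $N\ge4$,*

$$
\frac{2\cos^2(2\pi/N)}{K+(\sqrt{2K}+1)N^3}\ \le\ \gamma_K\ \le\ \frac{2K-1}{K^2}.
$$

*In particular, $\gamma_K=\frac2K\big(1-O(K^{-1/5})\big)$.*

*Proof.* See Appendix E. ∎

## IV. CONSTRUCTION OF THE COMMUNITIES

The lower bounds use the following three lemmas, which are proved in Appendices A and B.

### A. Trimming

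Large singular values either give a good approximation directly or can be removed.

**Lemma 1.** *Under Assumption 1, suppose that $\|\mathcal X\|_F^2=m$ and $E_s(\mathcal X)\le s$. Then $\mathcal X$ has a compression to a subspace of codimension at most $2Ks$ whose slices have operator norm at most $3$. This compression does not increase $E_s$, and it changes each $\nu_k$ and $\omega_k$ by $o(1)$.*

### B. Gaussian Rounding

We choose a trial core $A_1,\dots,A_K$ first, and then draw a Gaussian community matrix with a covariance $\Sigma$ adapted to it.

**Lemma 2.** *Let $A_k\in\mathbb R^{s\times s}$, let $\Sigma\succeq0$ act on $\mathbb R^m\otimes\mathbb R^s$, and put $\rho=(\tau\otimes\mathrm{id})\Sigma$. Define*

$$
\mathsf U=\sum_k\tau\big(\Sigma(X_k\otimes A_k)\big),\qquad \mathsf V=\sum_k\tau(\rho A_k\rho A_k^T).
$$

*Then*

$$
\mathsf U^2\ \le\ \frac{E_s(\mathcal X)}s\Big(\mathsf V+\frac{2s}{m}\|\Sigma\|^2\sum_k\|A_k\|^2\Big).
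$$

### C. A Balanced Covariance

A covariance that makes $\mathsf U$ large may have an uneven marginal $\rho$, and this can make $\mathsf V$ large as well. We correct the marginal by a potential $Z$, as in noncommutative entropic transport [16]. The key point is that, when the network is coupled with itself, the correction cannot push $\mathsf U$ below a bound determined by the free group.

**Lemma 3.** *Let $\|X_k\|\le3$, $\alpha_k=\alpha_{-k}\in[0,1]$, $\beta>0$ and $b=18K\beta$. Put*

$$
T=\sum_{i\in\mathcal I}\alpha_iX_i\otimes X_i,\qquad h=\sum_{k=1}^K\alpha_k\nu_k^2(u_k+u_k^*).
$$

*There is a symmetric matrix $Z$ with $\|Z\|\le e^{5b}$ such that, for $W=Z\otimes I+I\otimes Z$, the matrix*

$$
\Sigma=e^{\beta T-W}/\tau(e^{\beta T-W})
$$

*has both partial traces equal to $I$ and satisfies $\tau(\Sigma T)\ge\beta^{-1}\log\tau(e^{\beta h})$.*

The bound on $Z$ does not depend on $m$. This allows the second copy of the network to be replaced by one of size $s$.

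## V. CASE STUDIES

### A. Orthogonal Cores

The simulations of [1] use orthogonal core slices and an orthonormal sine basis. For this class we obtain the sharp constant at both ends of the range of $s$.

**Corollary 1.** *Fix $K$, and let the slices range over $O(m)$.*

1. *Under Assumption 1, the smallest explained fraction $E_s/\|\mathcal X\|_F^2$ is*
$$
\Big(\frac{2K-1}{K^2}+o(1)\Big)\frac sm .
$$

2. *Under Assumption 1,*
$$
\max_{X_1,\dots,X_K}\ \min_{\operatorname{rank}P=s}\ \frac1{Ks}\sum_k\|(I-P)X_kP\|_F^2\ \longrightarrow\ \Big(1-\frac1K\Big)^2 .
$$

3. *If $m-s\to\infty$ and $s/m\to1$, the largest relative squared error of the best fit is*
$$
\Big(1+\Big(1-\frac1K\Big)^2+o(1)\Big)\Big(1-\frac sm\Big).
$$

*Independent Haar slices attain all three values with probability tending to one.*

*Proof.* Part 1 combines Theorems 1 and 2. Part 2 follows from $\|(I-P)X_kP\|_F^2=s-\|PX_kP\|_F^2$. For Part 3, put $r=m-s$ and $Q=I-P$. Then

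$$
s-\|PX_kP\|_F^2=\|QX_kP\|_F^2=r-\|QX_kQ\|_F^2 .
$$

Hence $Km-E_s=2Kr-E_r$, and Part 1 applies with $r$ in place of $s$. ∎

For permutation matrices and coordinate projections, the quantity in Part 2 is the edge expansion of a vertex set, whose optimal value for small sets is $1-1/K$ [8]. Passing from sets to subspaces squares this constant. In Part 3, a constant below $2$ replaces the constant $8$ of [1].

### B. A Single Directed Snapshot

Let $K=1$. Symmetric matrices satisfy $E_s\ge(s/m)\|X\|_F^2$, and orthogonal matrices satisfy it asymptotically. General matrices need not.

**Theorem 4.** *There is $c>0$ such that, for every sufficiently large even $m$, some nonzero $X\in\mathbb R^{m\times m}$ satisfies*

$$
E_s(X)\le(1-c)\frac sm\|X\|_F^2\qquad\text{for all }1\le s\le m/4 .
$$

*In particular, $\gamma_1<1$.*

*Proof.* See Appendix F. ∎

Thus orthogonality cannot simply be dropped from Corollary 1, although Theorem 3 shows that its effect on Part 1 disappears as $K$ grows.

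## VI. CONCLUSION

When $K$ is large and $1\ll s\ll m$, an FEN model can always explain a fraction of about $2s/(Km)$ of a network with $K$ temporal components, and in general no more. For orthogonal cores with arbitrary weights, formula (1) gives the exact constant for every $K$.

These results concern the best possible fit, and do not assert that a particular optimizer finds it. Two questions remain open. We have not determined $\gamma_K$ exactly for any fixed $K$. Also, the proof of Theorem 1 uses compactness, so it gives no explicit bound on how large $s$ must be.

## APPENDIX

We use the following known results.

**(F1)** [10] For $c_k\ge0$,

$$
\Big\|\sum_kc_k(u_k+u_k^*)\Big\|=\min_{\mu\ge0}\Big\{2\sum_k\sqrt{\mu^2+c_k^2}-2(K-1)\mu\Big\}.
$$

**(F2)** [15, Thm. 1.5] Fix $K$ and $\varepsilon>0$, and let $B_1,\dots,B_K$ be independent Haar matrices in $O(m)$. Then $\mathbb P(\|Q(B)\|>(1+\varepsilon)\|Q(u)\|)\to0$, uniformly over $*$-polynomials $Q$ of degree at most one with matrix coefficients of size at most $m$.

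**(F3)** [17, Thm. 5.17] Condition these matrices on their determinants. If $f$ is $L$-Lipschitz for the norm $(\sum_k\|B_k\|_F^2)^{1/2}$ and $m\ge3$, then $\mathbb P(f\ge\mathbb Ef+v)\le e^{-c_0mv^2/L^2}$, where $c_0>0$ is absolute.

**(F4)** Let $\mathcal F$ have an orthonormal basis $e_w$ indexed by the words in $\mathcal I$, with $\Omega=e_\emptyset$. Put $\ell_ie_w=e_{iw}$, $r_ie_w=e_{wi}$ and $\mathsf c_i=\ell_i+\ell_{-i}^*$. The $\mathsf c_k$ form a circular system with trace $\tau(x)=\langle\Omega,x\Omega\rangle$, and $x\mathsf c_i\Omega=(r_i+r_{-i}^*)x\Omega$ for every polynomial $x$ in them. Independent $s\times s$ matrices with independent $N(0,1/s)$ entries have bounded norms with high probability, and their $*$-moments converge in probability to those of this system [18]. If $x\Omega$ is a combination of words of length $n$, Bożejko's inequality gives $\|x\|\le(n+1)\|x\|_\tau$ [19, Thm. 5.3.4].

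We also use the following form of the Cauchy–Schwarz inequality, valid for $\mu,c\ge0$:

$$
\sqrt{\mu^2+c^2}=\max_{0\le q\le1}\big\{\mu(1-q)+c\sqrt{q(2-q)}\big\}. \tag{2}
$$

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $M$ be one of the $2K$ matrices $(X_k\pm X_k^T)/2$, and let $r=2\lfloor s/2\rfloor\ge s/2$. By the real normal form, $M$ has a reducing subspace of dimension $r$ that carries its $r$ largest singular values. Let $M'$ be the part of $M$ on this subspace. Symmetric and skew-symmetric matrices are orthogonal to each other, so $\|M'\|_F^2\le E_s\le s$. Therefore $\|M-M'\|^2\le s/r\le2$.

Subtracting these parts gives matrices $\tilde X_k$ with $\|\tilde X_k\|\le3$ and $\|X_k-\tilde X_k\|_F\le\sqrt{2s}$. Let $Q$ project onto the orthogonal complement of the sum of the $2K$ subspaces. Then $QX_kQ=Q\tilde X_kQ$, and

$$
\|X_k-QX_kQ\|_F\le\sqrt{2s}+6\sqrt{2Ks}=o(\sqrt m).
$$

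Since $\operatorname{rank}Q=m-o(m)$, restricting to the range of $Q$ proves the lemma. ∎

*Lemma 2.* Let $Y\in\mathbb R^{m\times s}$ be centered Gaussian with $\mathbb EY_{ia}Y_{jb}=\Sigma_{ia,jb}/m$. Its columns lie in a subspace of dimension $s$, so

$$
\Big(\sum_k\langle X_k,YA_kY^T\rangle\Big)^2\le E_s\sum_k\|YA_kY^T\|_F^2 . \tag{3}
$$

The sum on the left has mean $s\mathsf U$.

Write $Y^TY=\rho+\Delta$, so that $\mathbb E\Delta=0$. Wick's formula gives

$$
\mathbb E\Delta_{ab}^2=\frac1{m^2}\sum_{i,j}\big(\Sigma_{ia,ja}\Sigma_{ib,jb}+\Sigma_{ia,jb}\Sigma_{ib,ja}\big)\le\frac{2\|\Sigma\|^2}m,
$$

because every $m\times m$ block of $\Sigma$ has Frobenius norm at most $\sqrt m\|\Sigma\|$. Consequently

$$
\mathbb E\|YA_kY^T\|_F^2=\operatorname{tr}(\rho A_k\rho A_k^T)+\mathbb E\operatorname{tr}(\Delta A_k\Delta A_k^T)\le s\,\tau(\rho A_k\rho A_k^T)+\frac{2s^2}m\|\Sigma\|^2\|A_k\|^2 .
$$

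Take expectations in (3) and apply Jensen's inequality. ∎

### B. Proof of Lemma 3

For symmetric $Z$ with $\tau(Z)=0$, let $F(Z)=\tau(e^{\beta T-W})$.

*Step 1: $F(Z)\ge\tau(e^{\beta h})$ for every such $Z$.* Since $e^{-vW}=e^{-vZ}\otimes e^{-vZ}$, the Dyson expansion reads

$$
F(Z)=\sum_{n\ge0}\beta^n\sum_{i_1,\dots,i_n\in\mathcal I}\alpha_{i_1}\cdots\alpha_{i_n}\int\big[\tau\big(e^{-v_0Z}X_{i_1}e^{-v_1Z}\cdots X_{i_n}e^{-v_nZ}\big)\big]^2\,dv,
$$

where the integral is over $v_j\ge0$ with $\sum_jv_j=1$. All terms are nonnegative.

Let $\tilde T=\sum_i\alpha_iX_i\otimes X_i\otimes u_i$. The expansion of $\tau(e^{\beta\tilde T-W\otimes1})$ has the same terms, multiplied by $\tau(u_{i_1}\cdots u_{i_n})\in\{0,1\}$. Hence

$$
F(Z)\ge\tau(e^{\beta\tilde T-W\otimes1}). \tag{4}
$$

Write $X_k=O_k|X_k|$ with $O_k$ orthogonal. Let $\pi$ be the representation of the free group with $\pi(a_k)=O_k$, and put $U_g=\pi(g)\otimes\pi(g)\otimes u_g$. Define

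$$
x=\beta\sum_k\alpha_k\nu_k^2(U_{a_k}+U_{a_k}^*),\qquad y=\beta\tilde T-W\otimes1-x .
$$

Since $\tau(U_g)=\tau(u_g)$, we have $\tau(e^x)=\tau(e^{\beta h})$.

We claim that $\tau(U_gy)=0$ for all $g$. The last tensor factor makes this trace vanish unless $g=e$ or $g=a_k^{\pm1}$. For $g=e$ it equals $-\tau(W)=0$. For $g=a_k^{\pm1}$ it equals $\beta\alpha_k\big(\tau(O_k^TX_k)^2-\nu_k^2\big)=0$. Every power of $x$ is a combination of the $U_g$, so $\tau(e^xy)=0$.

The function $v\mapsto\tau(e^{x+vy})$ is convex. Indeed, with $z=x+vy$, its second derivative is $\int_0^1\tau(e^{pz}ye^{(1-p)z}y)\,dp\ge0$. Its derivative at $0$ vanishes, so $\tau(e^{x+y})\ge\tau(e^x)$. Together with (4), this proves Step 1.

*Step 2: choice of $Z$.* If $Z$ is traceless and $\|Z\|\to\infty$, its least eigenvalue tends to $-\infty$, and so $F(Z)\to\infty$. Let $Z$ minimize $F$.

The matrix $\Sigma$ is invariant under exchanging the two factors, so its partial traces agree. Stationarity says that they are orthogonal to every traceless symmetric matrix. Thus both equal $I$, and $\tau(\Sigma W)=0$. It follows that

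$$
0\le\tau(\Sigma\log\Sigma)=\beta\,\tau(\Sigma T)-\log F(Z).
$$

Step 1 now gives the asserted bound on $\tau(\Sigma T)$.

*Step 3: the norm of $Z$.* We have $\beta\|T\|\le b$ and $1\le F(Z)\le F(0)\le e^b$. Taking a partial trace of $\log\Sigma\preceq\Sigma-I$ gives $Z\succeq-2bI$. Therefore

$$
G:=5bI-\log\Sigma\ \succeq\ (Z+2bI)\otimes I\ \succeq\ 0 .
$$

Since inversion reverses the order of positive definite matrices,

$$
\Sigma=e^{5b}e^{-G}\preceq e^{5b}(I+G)^{-1}\preceq e^{5b}\big(Z+(1+2b)I\big)^{-1}\otimes I .
$$

Another partial trace gives $Z+(1+2b)I\preceq e^{5b}I$. Hence $\|Z\|\le e^{5b}$. ∎

### C. Proof of Theorem 1

Suppose the theorem fails. Then there are $\varepsilon>0$ and a sequence of networks, indexed by $n$ and satisfying Assumption 1, with $\|\mathcal X\|_F^2=m_n$ and $E_{s_n}/s_n\le\kappa(\sigma)-\varepsilon$. Since $\sigma_k\le\omega_k$, we have $\kappa(\sigma)\le1$, so Lemma 1 applies.

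We may therefore assume that $\|X_k\|\le3$ and, passing to a subsequence, that $\nu_k,\omega_k,\sigma_k$ converge. We use the same letters for their limits and write $\kappa=\kappa(\sigma)\ge\varepsilon$. It suffices to show that $E_{s_n}/s_n$ has limit superior at least $\kappa$.

*Choice of weights.* Let $q$ attain (1), and put $p_k=\sqrt{q_k(2-q_k)}$. Set $\alpha_k=\sigma_kp_k/\omega_k\in[0,1]$, with $\alpha_k=0$ if $\omega_k=0$. Then

$$
\sum_k\alpha_k^2\omega_k^2=\kappa,\qquad \alpha_k\nu_k^2=\sigma_k^2p_k .
$$

Let $h$ be the operator of Lemma 3 formed with these limiting values. By (F1) and (2),

$$
\|h\|\ge\min_{\mu\ge0}\Big\{2\mu\Big(1-\sum_kq_k\Big)+2\sum_k\sigma_k^2p_k^2\Big\}\ge2\kappa. \tag{5}
$$

*A smaller copy of the network.* Fix $\beta$, and take $Z$ and $\Sigma$ from Lemma 3 for each $n$. The tuples $(X_1,\dots,X_K,Z)$ are uniformly bounded. By a diagonal argument, we may assume that the normalized trace of every word in the $X_i$ and $Z$ converges.

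Choose $j(n)\to\infty$ so slowly that $m_{j(n)}/s_n\to0$. Let $(X_1',\dots,X_K',Z')$ be the direct sum of $\lfloor s_n/m_{j(n)}\rfloor$ copies of the $j(n)$-th tuple, padded with zeros to size $s_n$. Its word traces have the same limits.

Apply Lemma 2 with $A_k=\alpha_kX_k'$ and

$$
\Sigma'\propto\exp\Big(\beta\sum_{i\in\mathcal I}\alpha_iX_i\otimes X_i'-Z\otimes I-I\otimes Z'\Big),\qquad\tau(\Sigma')=1 .
$$

The exponents defining $\Sigma$ and $\Sigma'$ are bounded uniformly in $n$. Thus $\|\Sigma'\|$ is bounded, the normalizing constants are bounded away from zero, and both exponential series can be truncated with uniformly small error.

The partial trace of a truncation $\sum_lP_l\otimes P_l'$ is $\sum_l\tau(P_l)P_l'$. So, up to a uniformly small error, $\mathsf U$ and $\mathsf V$ are fixed continuous functions of finitely many word traces. They therefore differ by $o(1)$ from the same quantities formed with $\Sigma$ and $\alpha_kX_k$. By Lemma 3,

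$$
\mathsf U=\tfrac12\tau(\Sigma T)+o(1)\ge\frac{\log\tau(e^{\beta h})}{2\beta}-o(1),\qquad \mathsf V=\sum_k\alpha_k^2\omega_k^2+o(1)=\kappa+o(1).
$$

Lemma 2 gives

$$
\limsup_n\frac{E_{s_n}}{s_n}\ge\frac1\kappa\Big(\frac{\log\tau(e^{\beta h})}{2\beta}\Big)^2 .
$$

The trace is faithful and the odd moments of $h$ vanish, so $\beta^{-1}\log\tau(e^{\beta h})\to\|h\|$ as $\beta\to\infty$. By (5), the limit superior is at least $\kappa$, a contradiction. ∎

### D. Proof of Theorem 2

By scaling, assume $\sigma_k\le1$, and write $\kappa=\kappa(\sigma)$. For a tuple $A$ of $s\times s$ contractions, put

$$
f_A(B)=\max_{\Phi^T\Phi=I_s}\sum_k\tau\big(2\sigma_k\Phi^TB_k\Phi A_k^T-A_kA_k^T\big).
$$

Completing the square shows that $E_s/s=\max_Af_A(B)$. By Lagrange duality for the concave program (1), there is $\mu\ge0$ with

$$
\sum_k\sigma_k^2q_k(2-q_k)+2\mu\Big(1-\sum_kq_k\Big)\le\kappa\qquad\text{for all }q\in[0,1]^K. \tag{6}
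$$

*Step 1: an inequality on the tree.* This is a Lehner-type bound [11], which we prove directly. Put $C_k=\sigma_kA_k$ and

$$
Z_A=\sum_k\big[(\mu^2I+C_kC_k^T)^{1/2}+(\mu^2I+C_k^TC_k)^{1/2}\big]-2(K-1)\mu I .
$$

The singular value decomposition and the identity $(\sqrt{\mu^2+c^2}+\mu)(\sqrt{\mu^2+c^2}-\mu)=c^2$ give, for either choice of signs,

$$
2\operatorname{Re}\langle x,Cy\rangle\le\big\langle x,\big((\mu^2I+CC^T)^{1/2}\pm\mu I\big)x\big\rangle+\big\langle y,\big((\mu^2I+C^TC)^{1/2}\mp\mu I\big)y\big\rangle .
$$

Let $\xi$ be a square-summable $\mathbb C^s$-valued function on the free group. On each edge $\{g,a_kg\}$ of the Cayley tree, apply this inequality with $C=C_k$, $x=\xi(a_kg)$ and $y=\xi(g)$. Give the plus sign to the endpoint farther from $e$. Each vertex receives $2K$ signs, of which at most one is a plus. Summing over the edges yields

$$
\sum_k(u_k\otimes C_k+u_k^*\otimes C_k^T)\preceq1\otimes Z_A. \tag{7}
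$$

Concavity of the square root and (2) give, for some $q\in[0,1]^K$,

$$
\tau(Z_A)\le2\mu\Big(1-\sum_kq_k\Big)+2\sum_k\sigma_k\|A_k\|_\tau\sqrt{q_k(2-q_k)}\le\kappa+\sum_k\|A_k\|_\tau^2. \tag{8}
$$

The last step uses $2ab\le a^2+b^2$ and (6).

*Step 2: a fixed $A$.* Let $R=4K+2\mu+1$ and

$$
Q(u)=\sum_k(u_k\otimes C_k+u_k^*\otimes C_k^T)-1\otimes Z_A+R .
$$

Since $\|Z_A\|\le2K+2\mu$, this polynomial is positive at every tuple of unitaries. By (7), $\|Q(u)\|\le R$. Hence (F2) gives $Q(B)\preceq(R+\varepsilon)I$ with probability $1-o(1)$, uniformly in $s\le m$ and $A$. Evaluating this inequality at the vector $(\Phi_{ia})$ and using (8), we obtain $f_A(B)\le\kappa+\varepsilon$.

This event still has probability $1-o(1)$ after conditioning on any of the $2^K$ determinant patterns. The function $f_A$ is $2\sqrt{K/s}$-Lipschitz. Applying (F3) to $-f_A$ shows that every conditional mean is at most $\kappa+2\varepsilon$ for large $m$. Applying it to $f_A$ then gives

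$$
\mathbb P(f_A>\kappa+3\varepsilon)\le\exp\big(-c_0ms\varepsilon^2/(4K)\big).
$$

*Step 3: all $A$ and $s$.* The map $A\mapsto f_A$ is $4K$-Lipschitz for the norm $\max_k\|A_k\|$. For $\varepsilon<1$, the unit ball of this norm has an $\varepsilon/(4K)$-net of size at most $(12K/\varepsilon)^{Ks^2}$. The probability that $E_s>(\kappa+4\varepsilon)s$ for some $s\le\theta m$ is therefore at most

$$
\sum_{1\le s\le\theta m}\exp\Big(Ks^2\log\frac{12K}\varepsilon-\frac{c_0ms\varepsilon^2}{4K}\Big).
$$

This tends to zero when $\theta$ is small enough. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

### E. Proof of Theorem 3

The upper bound is Theorem 2 with equal weights.

The claimed lower bound is less than $1$, so Lemma 1 applies to any sequence violating it. After trimming and rescaling, we may assume that $\|X_i\|\le3$ and $\|\mathcal X\|_F^2=m/2$. By Lemma 2, it suffices to find uniformly bounded $A_k$ and $\Sigma$ with

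$$
\mathsf U\ge\cos(2\pi/N)-o(1),\qquad\mathsf V\le K+(\sqrt{2K}+1)N^3+o(1). \tag{9}
$$

We first work with the circular system of (F4) in place of the $A_k$.

*Step 1: the covariance.* The map $\eta(M)=\sum_{i\in\mathcal I}X_iMX_i^T$ is self-adjoint for the trace inner product. For a word $w=i_1\cdots i_n$, write $X_w=X_{i_1}\cdots X_{i_n}$. The numbers

$$
p_n=\tau(\eta^n(I))=\sum_{|w|=n}\|X_w\|_\tau^2
$$

are the moments of a probability measure on $\mathbb R$ with mean $p_1=1$. Hence $p_{2j+2}\ge p_2p_{2j}\ge p_{2j}$. Also $p_{n+1}\le\|\eta(I)\|p_n\le18Kp_n$. So $p_0,\dots,p_N$ are bounded above and away from zero in terms of $K$ and $N$.

Let $V_w$ be the polynomial in the $\mathsf c_i$ with $V_w\Omega=e_w$. By induction on $|w|$, it exists and has real coefficients. Put $f_n=\sqrt{2/N}\sin(n\pi/N)$ and

$$
\Xi=\sum_{n=1}^{N-1}\frac{f_n}{\sqrt{p_n}}\sum_{|w|=n}X_w\otimes V_w,\qquad\Sigma=\Xi\,\Xi^* .
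$$

Then $\tau(\Sigma)=\sum_nf_n^2=1$.

*Step 2: the value of $\mathsf U$.* We have $\sum_iX_i\otimes\mathsf c_i=L+L^*$, where $L=\sum_iX_i\otimes\ell_i$. Left multiplication by $L$ sends $\xi_n=\sum_{|w|=n}X_w\otimes e_w$ to $\xi_{n+1}$. These vectors are orthogonal, with squared norms $p_n$. Therefore

$$
\tfrac12\,\tau\Big(\Sigma\sum_{i\in\mathcal I}X_i\otimes\mathsf c_i\Big)=\sum_{n=0}^{N-1}f_nf_{n+1}\sqrt{p_{n+1}/p_n}. \tag{10}
$$

Pair the terms $n=2j$ and $n=2j+1$. Since $p_{2j+2}\ge p_{2j}$, the arithmetic–geometric mean inequality bounds their sum below by $2f_{2j+1}\sqrt{f_{2j}f_{2j+2}}$. Moreover,

$$
f_{2j}f_{2j+2}=f_{2j+1}^2-\frac2N\sin^2\frac\pi N,\qquad\sum_{j=0}^{N/2-1}f_{2j+1}^2=\frac12 .
$$

Thus (10) is at least $2\sum_jf_{2j}f_{2j+2}=\cos(2\pi/N)$.

*Step 3: the value of $\mathsf V$.* The marginal is $\rho=m^{-1}\sum_{a,b}\Xi_{ab}\Xi_{ab}^*$, and $m^{-1}\sum_{a,b}\|\Xi_{ab}\|_\tau^2=1$. Each entry $\Xi_{ab}$ involves only words of length less than $N$. By (F4) and Cauchy–Schwarz, $\|\Xi_{ab}\|\le N^{3/2}\|\Xi_{ab}\|_\tau$. Hence $\|\rho\|_\tau\le N^{3/2}$.

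By traciality and (F4),

$$
2\sum_k\tau(\rho\,\mathsf c_k\rho\,\mathsf c_k^*)=\Big\langle\rho\Omega,\ \sum_{i\in\mathcal I}(\ell_i+\ell_{-i}^*)(r_{-i}+r_i^*)\,\rho\Omega\Big\rangle .
$$

The operator on the right has four parts:

- The sums $\sum_i\ell_ir_{-i}$ and $\sum_i\ell_{-i}^*r_i^*$ each have norm $\sqrt{2K}$.
- The sum $\sum_i\ell_ir_i^*$ annihilates $\Omega$ and rotates nonempty words cyclically.
- The sum $\sum_i\ell_{-i}^*r_{-i}$ multiplies $\Omega$ by $2K$ and rotates nonempty words cyclically.

Since $\tau(\rho)=1$, we conclude that

$$
\sum_k\tau(\rho\,\mathsf c_k\rho\,\mathsf c_k^*)\le K+(\sqrt{2K}+1)N^3. \tag{11}
$$

*Step 4: finite matrices.* By (F4), there are uniformly bounded real $s\times s$ matrices $A_k$ whose $*$-moments converge to those of the $\mathsf c_k$. Substitute them into $\Xi$. The resulting $\Sigma$ is positive semidefinite and uniformly bounded.

The left sides of (10) and (11) become $\mathsf U$ and $\mathsf V$. Each is a combination, with bounded coefficients, of a fixed finite set of $*$-moments, so each changes by $o(1)$. This proves (9). Taking $N$ of order $K^{1/10}$ gives the last assertion. ∎

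### F. Proof of Theorem 4

Let $J=\operatorname{diag}(I_{m/2},-I_{m/2})$ and $\delta=10^{-6}$. Let $S$ be skew-symmetric, with independent $N(0,1/m)$ entries above the diagonal. With probability tending to one, $\|S\|\le3$. For a projection $P$ of rank $1\le s\le m/4$, write

$$
x=\|[P,J]\|_F/\sqrt s,\qquad y=\|[P,S]\|_F/\sqrt s .
$$

*Step 1: with probability tending to one, $\max(x,y)>\delta$ for all such $P$.* Suppose that $x,y\le\delta$ and $\|S\|\le3$. A rank-$s$ projection $P'$ nearest to $(P+JPJ)/2$ can be chosen to commute with $J$, and it satisfies $\|P-P'\|_F\le\delta\sqrt s$.

There are $s+1$ ways to split the rank between the eigenspaces of $J$. For each, the block-diagonal orthonormal frames lie on a sphere of radius $\sqrt s$ in dimension $sm/2$. Taking $\delta\sqrt s$-nets of these sets of frames gives a deterministic family of at most $(s+1)(3/\delta)^{sm/2}$ projections. One of them, $P''$, satisfies $\|P-P''\|_F\le3\delta\sqrt s$, and hence $\|[P'',S]\|_F\le19\delta\sqrt s$.

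For fixed $P''$, the variable $\frac m2\|[P'',S]\|_F^2$ is $\chi^2_n$ with $n=s(m-s)\ge3sm/4$. The last inequality forces it to be at most $241\delta^2n$. Since $\mathbb P(\chi_n^2\le vn)\le(ev)^{n/2}$, this has probability at most $(26\delta)^{3sm/4}$. The union bound is

$$
\sum_{s\ge1}(s+1)(9\cdot26^3\delta)^{sm/4}\longrightarrow0 .
$$

*Step 2: the matrix.* Fix $S$ with $\|S\|\le3$ and the property in Step 1. Put $\varepsilon=\delta/40$ and

$$
D=S^TS,\qquad D_0=\tfrac12(D+JDJ),\qquad H=J(I-\varepsilon^2D_0)^{1/2},\qquad X=H+\varepsilon S .
$$

Then $H$ is symmetric, $\|H-J\|\le9\varepsilon^2$ and $\|X\|_F^2=m$.

If $M$ is symmetric or skew-symmetric, then $\|PMP\|_F^2=\operatorname{tr}(PM^TM)-\frac12\|[P,M]\|_F^2$. Therefore

$$
\|PXP\|_F^2=s+\varepsilon^2\operatorname{tr}\big(P(D-D_0)\big)-\tfrac12\|[P,H]\|_F^2-\tfrac12\varepsilon^2y^2s .
$$

Since $P-JPJ$ has rank at most $2s$ and $\|D\|\le9$,

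$$
\operatorname{tr}\big(P(D-D_0)\big)=\tfrac12\operatorname{tr}\big((P-JPJ)D\big)\le7xs .
$$

Also $x\le\|[P,H]\|_F/\sqrt s+18\varepsilon^2$, so $\|[P,H]\|_F^2/s\ge x^2/2-324\varepsilon^4$. Using $7\varepsilon^2x\le x^2/8+98\varepsilon^4$ and Step 1, we obtain

$$
\frac{\|PXP\|_F^2}s\le1-\frac{x^2}8-\frac{\varepsilon^2y^2}2+260\varepsilon^4\le1-\frac{\varepsilon^2\delta^2}2+260\varepsilon^4\le1-\frac{\varepsilon^2\delta^2}3 .
$$

This proves the theorem with $c=\varepsilon^2\delta^2/3$. ∎
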